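# A KNAPSACK RELAXATION HEURISTIC WITH GUARANTEE 0.64 FOR THE MAXIMUM GENERALIZED ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized assignment problem with nonnegative profits and optional jobs. The standard rounding of its knapsack relaxation (the configuration linear program) recovers a fraction $1-1/e\approx 0.632$ of the relaxation value, and the best guarantee known exceeds this by only a minute constant. We give a deterministic polynomial time heuristic that recovers at least $0.64$. The heuristic divides each machine into slots and leaves the choice of jobs to a bipartite matching. The same idea shows that a solution of the relaxation that places at most $\varepsilon$ of any job on any one machine can be rounded with expected relative loss $O(\varepsilon^{1/3}\log(1/\varepsilon))$.

## 1 Introduction

In the generalized assignment problem, jobs compete for machines of limited capacity, and both the size and the value of a job depend on where it is placed. Models of this kind arise in vehicle routing ([5]) and facility location ([8]).

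Trick [10] gives a heuristic that alternates between solving the linear relaxation and fixing jobs. He notes that when every job must be scheduled, no polynomial algorithm can guarantee a cost close to optimal unless $P=NP$, and he therefore measures his heuristic by the number of jobs it schedules. He also compares his bounds with that of Fisher, Jaikumar and Van Wassenhove [6], which uses every inequality valid for a single machine. We call the corresponding linear program the *knapsack relaxation*. These two themes lead to one question. If each scheduled job earns a nonnegative profit, and jobs may be left out, how much of the value of the knapsack relaxation can a heuristic deliver?

The rounding of Shmoys and Tardos [9] delivers one half, as observed by Chekuri and Khanna [2]. Fleischer, Goemans, Mirrokni and Sviridenko [7] come arbitrarily close to $1-1/e$ by letting each machine draw a set of jobs independently. Feige and Vondrák [3] show that $1-1/e+\delta$ is possible for an absolute constant $\delta>0$. Their constant is not optimized, and the value usually quoted is about $10^{-180}$. To our knowledge, this has been the best guarantee for the general problem since 2006. In the other direction, the optimum can be as small as $4/5$ of the relaxation value ([3]). It is NP–hard to guarantee more than $10/11$ of the optimum (Chakrabarty and Goel [1]), or more than $129/145$ if the unique games conjecture holds (Viswanathan [11]).

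In this paper, we raise the guarantee to $0.64$ (Theorem 3). Independent rounding is weakest when each job is spread thinly over many machines. We show that such solutions can in fact be rounded with almost no loss (Theorem 4). In both results, a machine commits only to the sizes of the jobs it will receive, and each of its places is offered to several jobs. This makes the total demand for a job much less variable. Slots filled by a matching come from [9], and passing a job's place to a slightly smaller job is the idea behind the linear grouping of Fernandez de la Vega and Lueker [4]. The new ingredient is a way of recombining parts of different job sets so that the offers to each job are spread out. Its cost does not depend on the number of jobs or on their sizes.

## 2 Formulation and Heuristics

There are $n$ jobs and $m$ machines. Machine $i$ has capacity $b_i$. On machine $i$, job $j$ has size $a_{ij}\ge 0$ and profit $p_{ij}\ge 0$. The *maximum generalized assignment problem (GAP)* is to

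Maximize $\sum_{i,j}p_{ij}x_{ij}$
Subject to

$$\sum_j a_{ij}x_{ij}\le b_i\ \text{ for all } i,\qquad \sum_i x_{ij}\le 1\ \text{ for all } j,\qquad x_{ij}\in\{0,1\}.$$

A set $S$ of jobs is *feasible* for machine $i$ if $\sum_{j\in S}a_{ij}\le b_i$. The *knapsack relaxation (KGAP)* has a variable $\lambda_{iS}\ge0$ for each machine $i$ and each set $S$ feasible for it. With $x_{ij}=\sum_{S\ni j}\lambda_{iS}$, it maximizes the same objective subject to

$$\sum_S\lambda_{iS}\le 1\ \text{ for all } i,\qquad \sum_i x_{ij}\le 1\ \text{ for all } j.$$

Let $z^*$ be its optimal value, which is an upper bound on the value of GAP.

It is convenient to give all sets the same weight. Define a *$k$–table* to be a list of $k$ feasible sets for each machine, called its *rows*, such that each job is in at most $k$ rows altogether. Rows may be repeated or empty. Giving each row weight $1/k$ yields a solution to KGAP, in which $kx_{ij}$ is the number of rows of machine $i$ that contain $j$. The *value* of the table is $\sum p_{ij}x_{ij}$.

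**Lemma 1** *For each fixed $\eta>0$, a $k$–table of value at least $(1-\eta)z^*$ can be found in polynomial time, where $k=O((m+n)/\eta)$ is a multiple of 50.*

PROOF: Fleischer et al. [7] show that a solution to KGAP of value at least $(1-\eta/2)z^*$, with polynomially many positive variables, can be found in polynomial time. Solving KGAP over just these variables gives a basic solution that is no worse and has at most $m+n$ positive variables. Let $k$ be the least multiple of 50 with $k\ge 2(m+n)/\eta$, and round each variable down to a multiple of $1/k$. No feasible set has profit above $z^*$, so the loss is at most $(m+n)z^*/k\le\eta z^*/2$. Complete each list with empty rows. $\square$

A *slot* on machine $i$ has a size, and it gives nonnegative *shares*, of total at most 1, to jobs whose size on $i$ is no larger than its own. A *pattern* for machine $i$ is a collection of slots of total size at most $b_i$. The *demand* $z_{ij}$ of the pattern for job $j$ is the total share of $j$ in its slots. A feasible set is a special pattern, in which each job has share 1 in a slot of its own size.

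Let $I(j,v)=\{i: p_{ij}>v\}$. The value of a table can then be written as

$$\sum_j\int_0^\infty \sum_{i\in I(j,v)}x_{ij}\;dv. \tag{1}$$

The following theorem gives a similar expression for the profit available from a choice of patterns.

**Theorem 1** *Given one pattern for each machine, a single bipartite matching problem yields a solution to GAP of profit at least*

$$V=\sum_j\int_0^\infty\min\Big\{1,\sum_{i\in I(j,v)}z_{ij}\Big\}\,dv. \tag{2}$$

PROOF: Join job $j$ to each slot of machine $i$ of size at least $a_{ij}$, by an edge of weight $p_{ij}$. Every matching in this graph is a solution to GAP.

Fix $j$ and list the machines by nonincreasing $p_{ij}$. Choose $y_{ij}\in[0,z_{ij}]$ so that $\sum y_{ij}=\min\{1,\sum z_{ij}\}$ over every initial segment of the list. Each $I(j,v)$ is an initial segment, so $\sum_{i,j}p_{ij}y_{ij}=V$. Whenever $z_{ij}>0$, multiply the share of $j$ in each slot of machine $i$ by $y_{ij}/z_{ij}$. The result is a fractional matching of weight $V$. Since the graph is bipartite, there is a matching of at least this weight. $\square$

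This suggests the following heuristic.

**Slot–Heuristic.**
Input: an instance of GAP, and a probability distribution on patterns for each machine.
Output: a solution to GAP.

Step 0) Draw a pattern for each machine, independently.

Step 1) Find a maximum weight matching of jobs to slots.

Let $Z_{ij}$ be the random demand of machine $i$ for job $j$. For a job $j$ and a set $I$ of machines, define the *coverage* to be

$$E\Big[\min\Big\{1,\sum_{i\in I}Z_{ij}\Big\}\Big].$$

If the coverage is always at least $\alpha\sum_{i\in I}x_{ij}$, then by (1) and (2) the expected profit is at least $\alpha$ times the value of the table.

The simplest choice, which is that of [7], is for each machine to draw one of its rows uniformly. The coverage is then

$$1-\prod_{i\in I}(1-x_{ij})\ \ge\ 1-\exp\Big(-\sum_{i\in I}\big(x_{ij}+x_{ij}^2/2\big)\Big). \tag{3}$$

This gives $\alpha=1-1/e$, and it gives more when the $x_{ij}$ are not small. We therefore need a second distribution that does well when they are small.

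## 3 Improving the Patterns

Suppose that a job is spread thinly and that its total expected demand is 1. When demand arrives in whole units, the coverage is about $1-1/e$. If it arrived in half units, twice as often, the coverage would be about $1-2/e^2\approx0.729$. In this section we obtain most of this effect at a small cost.

Each job will give half of its slot to a smaller job, and will receive half of the slot of a larger one. This alone is not enough. If many jobs that are consecutive in size lie in the same row, then both halves of such a job lie in that row, and nothing is gained. We therefore also move every second slot of a row to another row that has room for it.

Fix a machine and drop the index $i$. Let

$$\theta=0.12,\qquad \rho=10/11,\qquad D=\theta k.$$

Since $k$ is a multiple of 50, $D$ is an integer. Let $d_j=kx_j$ be the number of rows containing $j$. Call $j$ *light* if $d_j\le D$ and *heavy* otherwise. The following routine uses $D$ *tokens*, which record halves that must be supplied from outside the rows.

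**Split.**
Input: the $k$ rows of a machine.
Output: a pattern for each row, and $D$ tokens, each blank or marked with a job.

Step 0) Replace each occurrence of a job $j$ in a row by a slot of size $a_j$, *owned* by $j$. The owner has share 1 if it is heavy and share $1/2$ if it is light. No slot is open, and all tokens are blank.

Step 1) Take the light jobs in order of nonincreasing size, and do Steps 2 and 3 for each job $j$.

Step 2) Choose $d_j$ objects from among the open slots and the blank tokens, including every open slot in a row that contains $j$. Give $j$ share $1/2$ in each chosen slot, as its *guest*, and close the slot. Mark each chosen token with $j$.

Step 3) Open the $d_j$ slots owned by $j$.

In row $t$, number the slots with light owners $1,2,3,\ldots$ in the order in which they are opened. Let $E_t$ consist of the even numbered slots, and let $O_t$ consist of all other slots of the row, including those with heavy owners. Let $U_t$ be the set of jobs with a positive share in $E_t$.

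**Lemma 2** *Step 2 can always be carried out, and each guest fits its slot. A job appears in at most one slot of $O_t$ and in at most one slot of $E_t$. The set $U_t$ is feasible.*

PROOF: We claim that before each execution of Step 2, every row has at most one open slot, and the open slots and blank tokens together number $D$. This holds at the start. If it holds before job $j$, then at most $d_j$ choices are forced and $D\ge d_j$ objects are available, so Step 2 is possible. After Step 2, no row containing $j$ has an open slot. Step 3 opens one slot in each of these $d_j$ rows, which restores the claim. A guest is processed after the owner of its slot, so it is no larger than the owner.

In any one row, a job owns at most one slot and is the guest of at most one. An open slot is always the most recently opened slot of its row. Hence, if a job is both guest and owner in a row, the two slots have consecutive numbers, and one is in $O_t$ while the other is in $E_t$.

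Each even numbered slot is no larger than the slot before it, so $E_t$ has size at most $b/2$. Each slot has at most two jobs, and both fit it. Thus $U_t$ has size at most $b$. $\square$

We now recombine the parts.

**Shift.**
Input: the output of Split.
Output: a probability distribution on patterns.

Step 0) Renumber the rows by nonincreasing size of $E_t$. Let $E_t$ be empty for $t>k$, and let $\delta_t=\max\{0,1-t/D\}$.

Step 1) For $1\le t\le k$ and $0\le r<D$, form the pattern $O_t\cup E_{t+r}$, with weight $1/D$.

Step 2) For $1\le t<D$, form the pattern given by the feasible set $U_t$, in which every job has share 1, with weight $2\delta_t/3$.

Step 3) For each of the $D^2$ ordered pairs of tokens, form a pattern with one slot of size $b$, with weight $1/(2D)$. Each member of the pair that is marked adds $1/2$ to the share of its job.

Step 4) Add the empty pattern with weight $1/3$, and divide all weights by their sum.

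**Theorem 2** *Split and Shift produce, in time polynomial in $n$ and $k$, a distribution on $O(k^2)$ patterns in which every demand $Z_j$ is $0$, $1/2$ or $1$. If $j$ is heavy, then $Z_j\in\{0,1\}$ and $\Pr[Z_j=1]=\rho x_j$. If $j$ is light, then $\Pr[Z_j>0]\le 2\rho x_j$ and*

$$\Pr[Z_j=1]+\tfrac23\Pr[Z_j=\tfrac12]\ \ge\ \frac{\rho x_j}{3}\Big(4-\frac{x_j}{\theta}\Big). \tag{4}$$

PROOF: The patterns of Step 1 fit the machine because $E_{t+r}$ is no larger than $E_t$. Those of Step 2 fit by Lemma 2. Those of Step 3 are valid because a job marked on a token belongs to a feasible set. By Lemma 2, all demands are $0$, $1/2$ or $1$. The weights sum to

$$k+\frac{D-1}{3}+\frac D2+\frac13=k+\frac{5D}{6}=1.1k=\frac k\rho .$$

A heavy job appears only in the parts $O_t$ of its own $d_j$ rows, with share 1. Each $O_t$ is used with total weight 1, which proves the statement for heavy jobs.

Let $j$ be light and write $d=d_j$. Suppose that $j$ appears in $o$ of the parts $O_t$, in $e$ of the parts $E_t$, and on $\tau$ tokens. Then

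$$o+e+\tau=2d,\qquad \tau\le d.$$

Let $\Delta$ be the sum of $\delta_t$ over the parts $E_t$ in which $j$ appears. Give a pattern the *score* $2/3$ if its demand for $j$ is $1/2$, and the score 1 if its demand is 1. In Steps 1 and 3, this amounts to scoring $2/3$ for each half of $j$ and subtracting $1/3$ when two halves meet. We count the three kinds of patterns in turn.

(i) In Step 1, each $O_t$ is used with total weight 1 and each $E_t$ with total weight $1-\delta_t$. The halves of $j$ therefore have total weight $o+e-\Delta$. A given $O_t$ and a given $E_{t'}$ meet with weight at most $1/D$, so two halves of $j$ meet with weight at most $oe/D$.

(ii) In Step 2, the demand for $j$ is 1 with total weight $2\Delta/3$.

(iii) In Step 3, the halves of $j$ have total weight $2\tau D/(2D)=\tau$. Two of them meet with weight $\tau^2/(2D)$.

The patterns with positive demand for $j$ thus have weight at most $o+e+\tau=2d$, which gives $\Pr[Z_j>0]\le2\rho x_j$. The weighted sum of the scores is at least

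$$\frac23(o+e+\tau)-\frac1{3D}\Big(oe+\frac{\tau^2}{2}\Big).$$

Since $oe\le(d-\tau/2)^2$ and $\tau\le d$,

$$oe+\frac{\tau^2}2\ \le\ d^2-d\tau+\frac{3\tau^2}4\ \le\ d^2 .$$

The weighted sum is therefore at least $(d/3)(4-d/D)$. Dividing by $k/\rho$ gives (4). $\square$

## 4 Improving the Guarantee

The previous section considered one machine and all jobs. We now consider one job and all machines. The following lemma shows that the left side of (4) controls the coverage.

**Lemma 3** *Let $Z_i$, $i\in I$, be independent, with values in $\{0,1/2,1\}$. Let*

$$q_i=\Pr[Z_i>0],\qquad h_i=\Pr[Z_i=\tfrac12],\qquad s_i=q_i-h_i/3 .$$

*Suppose that for each $i$, either $q_i\le1/4$, or $h_i=0$ and $q_i<1$. Then*

$$E\Big[\min\Big\{1,\sum_i Z_i\Big\}\Big]\ \ge\ 1-\frac32\exp\Big(-\frac13-\sum_i\big(s_i+s_i^2/3\big)\Big).$$

PROOF: The sum is below 1 only if it is $0$ or $1/2$. Hence

$$1-E\Big[\min\Big\{1,\sum_i Z_i\Big\}\Big]=\prod_i(1-q_i)+\frac12\sum_i h_i\prod_{l\ne i}(1-q_l). \tag{5}$$

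With $y=\sum_i h_i/(1-q_i)$, the right side is $(1+y/2)\prod_i(1-q_i)$. Also

$$1+\frac y2=\frac32\Big(1+\frac{y-1}3\Big)\le\frac32\exp\Big(\frac{y-1}3\Big).$$

It therefore suffices to show, for each $i$ and with the index dropped, that

$$\ln(1-q)+\frac{h}{3(1-q)}\ \le\ -s-\frac{s^2}3. \tag{6}$$

This is clear if $h=0$, so suppose $q\le1/4$. Since $0\le h\le q$, we have $s\le q\le 3s/2$. The left side of (6) is

$$\sum_{r\ge1}q^{r-1}\Big(\frac h3-\frac qr\Big).$$

The first term is $-s$. The second is $-q(s-q/2)$, which is at most $-3s^2/8$ for $q$ in the given range. The third is at most 0. The remaining terms add up to at most

$$\frac{q^4}{12}+\frac{q^5}{3(1-q)}\ \le\ \frac{7q^4}{36}\ \le\ \frac{7}{36}\cdot\frac1{16}\cdot\frac{9s^2}{4}\ \le\ \frac{s^2}{24}.$$

Since $3/8-1/24=1/3$, this proves (6). $\square$

The patterns of Section 3 help jobs that are spread thinly. They hurt heavy jobs, whose demand is reduced by the factor $\rho$. Drawing rows has the opposite strength, by (3). We try both and keep the better solution.

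**KR–Heuristic.**
Input: an instance of GAP.
Output: a solution to GAP.

Step 0) Find a $k$–table by Lemma 1, with $\eta=0.0005$.

Step 1) Form two families of distributions. In the first, each machine draws one of its rows uniformly. In the second, each machine uses the output of Split and Shift.

Step 2) For each family, fix the patterns one machine at a time, each time choosing a pattern that maximizes the conditional expectation of $V$. Then find a maximum weight matching of jobs to slots.

Step 3) Return the better of the two solutions.

**Theorem 3** *For every instance of GAP, KR–Heuristic runs in deterministic polynomial time and returns a solution of profit at least $0.64\,z^*$.*

PROOF: Fix a job $j$ and a set $I$ of machines, and write $x_i$ for $x_{ij}$. Let $X=\sum_{i\in I}x_i$, so that $X\le1$. Let $C_1$ and $C_2$ be the coverages under the two families. We will show that

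$$0.82\,C_1+0.18\,C_2\ \ge\ 0.6404\,X. \tag{7}$$

We may assume $X>0$. Define

$$u=\frac1X\sum_{i\in I}x_i\min\{1,x_i/\theta\}.$$

Then $0\le u\le1$ and $\sum_{i\in I}x_i^2\ge\theta uX$. By (3),

$$C_1\ \ge\ A(X,u):=1-\exp\big(-(1+0.06u)X\big).$$

The second family satisfies the assumptions of Lemma 3, by Theorem 2 and because $2\rho\theta<1/4$ and $\rho<1$. For light and heavy jobs alike, Theorem 2 gives

$$s_i\ \ge\ \frac{\rho x_i}{3}\big(4-\min\{1,x_i/\theta\}\big)\ \ge\ \rho x_i .$$

Use the first bound for $s_i$ and the second for $s_i^2$. This gives $\sum_{i\in I}(s_i+s_i^2/3)\ge\gamma(u)X$, where

$$\gamma(u)=\frac{\rho(4-u)+\rho^2\theta u}{3}=\frac{40}{33}(1-u)+\frac{114}{121}u .$$

Therefore

$$C_2\ \ge\ B(X,u):=1-\frac32\exp\Big(-\frac13-\gamma(u)X\Big).$$

There are two cases.

(i) $X\le1/2$. By concavity,

$$0.82\,A(X,u)\ \ge\ 0.82\,(1-e^{-X})\ \ge\ 1.64\,(1-e^{-1/2})X\ >\ 0.645\,X.$$

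Since $C_2\ge0$, this gives (7).

(ii) $1/2\le X\le1$. The function $0.82A+0.18B-0.6404X$ is concave in $X$ for fixed $u$, and concave in $u$ for fixed $X$. It suffices to check that it is nonnegative for $X\in\{1/2,1\}$ and $u\in\{0,1\}$. At $X=1/2$ we have $B>0$, and the calculation in (i) applies. At $X=1$ the values are as follows.

| $u$ | $A(1,u)$ | $B(1,u)$ | $0.82A+0.18B$ |
|---|---|---|---|
| 0 | $1-e^{-1}>0.6321$ | $1-\frac32e^{-17/11}>0.6801$ | $>0.6407$ |
| 1 | $1-e^{-1.06}>0.6535$ | $1-\frac32e^{-463/363}>0.5810$ | $>0.6404$ |

This proves (7).

Apply (7) with $I=I(j,v)$, integrate over $v$, and sum over $j$. By (1) and (2), for at least one of the two families the expectation of $V$ is at least $0.6404$ times the value of the table. Step 2 never decreases the conditional expectation. By Theorem 1, the profit returned is at least

$$0.6404\cdot0.9995\,z^*\ \ge\ 0.64\,z^*.$$

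It remains to check the running time of Step 2. For each job, $I(j,v)$ takes at most $m$ nonempty values. Equation (5) holds for any independent variables with values in $\{0,1/2,1\}$, including those already fixed. Each conditional expectation can therefore be computed exactly in polynomial time, and each machine has $O(k^2)$ patterns to try. $\square$

Theorem 3 is also a statement about the relaxation: its value is at most $1.5625$ times the optimum of GAP. With unit profits, it applies to the measure of performance used in [10]. In particular, if all $n$ jobs can be scheduled, then KR–Heuristic schedules at least $0.64n$ of them, however many machines there are.

## 5 Thinly Spread Solutions

When all the $x_{ij}$ are small, we can divide each job into many pieces instead of two. The loss then tends to zero, whereas (3) tends to its worst case.

**Theorem 4** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1/2$, and suppose we are given the positive variables of a solution to KGAP that has value $P$ and satisfies $x_{ij}\le\varepsilon$ for all $i$ and $j$. Then a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, finds a solution to GAP of expected profit at least*

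$$\big(1-c\,\varepsilon^{1/3}\log(1/\varepsilon)\big)P .$$

PROOF: We may assume $P>0$. If one of the sets in the solution has profit at least $P$, return it. Otherwise let $K=\lceil1/\varepsilon\rceil$, and let $k$ be $K$ times the number of positive variables. Rounding down to multiples of $1/k$ gives a $k$–table of value at least $(1-\varepsilon)P$. From now on $x$ refers to this table. Set

$$g=\lceil\varepsilon^{-2/3}\rceil,\qquad L=\lfloor\log_2 g\rfloor+1,\qquad W=\lceil\varepsilon^{1/3}k\rceil .$$

Fix a machine, drop the index $i$, and let $d_j=kx_j\le\varepsilon k$. As in Section 3, we first split and then shift.

*Splitting:* Partition the rows uniformly at random into *blocks* of $K$ rows. In each block, list all occurrences of jobs by nonincreasing size, and cut the list into groups of $g$ occurrences. The last group may be smaller. Each group defines a *type* of slot. Its size is the largest size in the group, and each occurrence in the group adds $1/g$ to the share of its job.

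Replace each occurrence, in its own row, by a slot of the type of the next group. Occurrences in the last group are deleted. Add $g$ new rows to each block, each with one slot of the type of the first group (or with no slot, if the block has no jobs). There are now $k'=k+gk/K$ rows, and each is a pattern. Every type occurs exactly $g$ times, so the total share of job $j$ is still $d_j$.

*Shifting:* For $0\le\ell<L$, let the *bundle* $B_\ell(t)$ contain one slot of each type whose multiplicity in row $t$ has a 1 in binary digit $\ell$. Row $t$ then consists of $2^\ell$ copies of $B_\ell(t)$ for each $\ell$.

For each $\ell$, place the bundles $B_\ell(t)$ in positions $1,\ldots,k'$ by nonincreasing size. All other positions hold the empty bundle. For $2-W\le r\le k'$, let $F_\ell(r)$ consist of $2^\ell$ bundles, drawn independently and uniformly from positions $r,\ldots,r+W-1$. The machine chooses uniformly among the following $N=k'+L(W-1)$ options:

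(a) for a row $t$, take $F_\ell(r_\ell)$ for every $\ell$, where $r_\ell$ is the position of $B_\ell(t)$;

(b) for a digit $\ell$ and a position $r$ with $2-W\le r\le0$, take $F_\ell(r)$.

The result of (a) is no larger than row $t$. The result of (b) is no larger than $2^\ell$ copies of the bundle in position 1, and these lie in one row. In both cases we obtain a pattern.

*Demand:* Fix $j$, and let $\beta_\ell(t)$ be its total share in $B_\ell(t)$. Then $\sum_{\ell,t}2^\ell\beta_\ell(t)=d_j$. Each of the positions $1,\ldots,k'$ lies in exactly $W$ of the ranges $r,\ldots,r+W-1$. Hence, for every partition,

$$E[Z_j]=d_j/N=\sigma x_j,\qquad\text{where }\ \sigma=k/N\ge1-(L+2)\varepsilon^{1/3}.$$

Given the partition and the option, $Z_j$ is a sum of independent draws. Its conditional mean is at most $\sum_{\ell,t}2^\ell\beta_\ell(t)/W=d_j/W\le\varepsilon^{2/3}$. Its conditional variance is at most the sum of the second moments of the draws. Averaging over the options gives, for a fixed partition,

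$$E[Z_j^2]\ \le\ \varepsilon^{2/3}\frac{d_j}N+\frac1N\sum_{\ell,t}2^\ell\beta_\ell(t)^2. \tag{8}$$

Suppose that $j$ has $n_Q$ occurrences in block $Q$. A bundle contains each type at most once, so $\beta_\ell(t)\le n_Q/g$ for every row $t$ of $Q$. The sum of $2^\ell\beta_\ell(t)$ over these rows and all $\ell$ is $n_Q$. The last sum in (8) is therefore at most $\sum_Q n_Q^2/g$. Over the random partition,

$$E\Big[\sum_Q n_Q^2\Big]=d_j+d_j(d_j-1)\frac{K-1}{k-1}\ \le\ 2d_j .$$

It follows that $E[Z_j^2]\le\kappa E[Z_j]$, with $\kappa=3\varepsilon^{2/3}$.

*Coverage:* Run Slot–Heuristic with these distributions, all choices on different machines being independent. For a job $j$ and a set $I$ of machines, let $Y=\sum_{i\in I}Z_{ij}$. Its mean is $\mu=\sigma\sum_{i\in I}x_{ij}\le1$, and its variance is at most $\kappa\mu$. Since

$$\max\{0,Y-1\}\ \le\ Y\,|Y-\mu|\ \le\ \mu|Y-\mu|+(Y-\mu)^2,$$

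the coverage is at least $\mu(1-\sqrt\kappa-\kappa)$. The theorem now follows from (1) and Theorem 1. $\square$

The knapsack structure is essential to Theorem 4, as a standard example from maximum coverage shows. Let the jobs be the points of $\{1,\ldots,m\}^m$, each with profit 1, and suppose that machine $i$ could take any set of jobs that agree in coordinate $i$. The relaxation would schedule every job with $x_{ij}=1/m$, while every integer solution would miss a fraction $(1-1/m)^m$ of the jobs.

In conclusion, the solutions on which independent rounding recovers only $1-1/e$ can be rounded much better once the machines commit to slots instead of jobs. The constant $0.64$ comes from a single threshold $\theta$ and from splitting jobs only in two, and we do not claim that it is the limit of the method. The worst ratio between the optimum of GAP and the value of its knapsack relaxation lies between $0.64$ and $0.8$, and its exact value remains open.
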